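# A Short Proof of the Generalized Envelope Theorem for Lipschitz Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the bounds of Morand, Reffett and Tarafdar on the Dini derivatives of the value function of a finite dimensional program with locally Lipschitz objective and constraints. The assumptions are Clarke's compactness hypothesis and the generalized Mangasarian-Fromovitz condition at every optimal solution. One inequality, proved by maximizing a penalized objective along a segment of parameters, yields both bounds and the Lipschitz property of the value function.

Partial generalized gradients are understood throughout as projections of the joint generalized gradient, as the original argument requires. We show by example that both bounds are false if they are instead computed with the other variable held fixed.

## 1 Introduction

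An envelope theorem measures the response of an optimal value to a parameter using only the optimal solutions and multipliers of the unperturbed program. When these are not unique, or the data are not smooth, the usual formula gives way to a pair of bounds on the Dini derivatives of the value function. Such bounds are the central result of Morand, Reffett and Tarafdar ([10], Theorem 9), who apply them to dynamic economies with nonconvexities.

For smooth programs the bounds go back to Gauvin and Tolle [6] and Gauvin and Dubeau [5], who construct feasible points for the perturbed program. For Lipschitz programs they are due to Rockafellar [11] and Clarke ([3], Section 6.5). These authors first describe the generalized gradient of the value function through limits of proximal normals to its epigraph, and then extract directional estimates. The proof in [10] is a reduction to Clarke's result.[^1] Later treatments rest on subdifferential calculus and stability theorems for constraint systems (see Rockafellar and Wets [12], Chapter 10, Bai and Ye [1][2], and Mao and Ye [8]). They also cover settings that we do not consider.

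The contribution of this paper is a direct proof. We start from a feasible point close to an optimal solution and move the parameter along a short segment. If the value at the far end is too low, a penalized objective cannot attain its maximum there. The first order condition at its maximizer then produces, in the limit, a multiplier that accounts for the loss. Running the segment forward gives the lower bound. Running it backward gives the upper bound and the Lipschitz property.

The argument never has to construct a feasible point or a subgradient of the value function. It uses no implicit function theorem, metric regularity or variational principle, and no multiplier rule for functional constraints: the existence of multipliers is a by-product. Apart from compactness, it needs only the basic properties of Clarke's gradient and Fermat's rule on a convex set.

Its ingredients are borrowed. The quadratic penalty with a localizing term is McShane's [9]. Optimizing a linearly tilted function over the position on a segment is the device behind the mean value theorems of Zagrodny [14] and Clarke and Ledyaev [4]. Returning from a perturbed solution to obtain the second bound is familiar from [5] and [6]. We have not seen these ideas combined as they are here.

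Section 2 states the assumptions, and Section 3 contains the proof. Section 4 shows why the meaning of the partial gradients in [10] matters. The standard facts we use are collected in the Appendix.

[^1]: Our numbering and comments refer to the preliminary draft of [10]. That draft mentions another proof in Tarafdar's dissertation [13], which we have not consulted.

## 2 Lipschitz programs

Let $A\subset\mathbb R^n$ and $S\subset\mathbb R^m$ be open, and let $f$, $g=(g_1,\dots,g_p)$ and $h=(h_1,\dots,h_q)$ be locally Lipschitz on $A\times S$. We study

$$V(s)=\sup_{a\in D(s)}f(a,s),\qquad D(s)=\{a\in A:\ g(a,s)\le 0,\ h(a,s)=0\},$$

with $\sup\emptyset=-\infty$. The set of optimal solutions is $A^*(s)$, and the Lagrangian is

$$L(a,s,\lambda,\mu)=f(a,s)-\lambda g(a,s)-\mu h(a,s).$$

A state $\bar s\in S$ is fixed throughout.

The symbol $\partial$ denotes Clarke's generalized gradient, or generalized Jacobian, in the *joint* variable $(a,s)$. The symbols $\partial_a$ and $\partial_s$ denote its *projections* on the $a$ and $s$ coordinates. The partial symbols are not defined in [10], but the proof given there splits an element of $\partial$ into an element of $\partial_a$ and an element of $\partial_s$, which calls for this reading.

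### 2.1 Multipliers and Constraint Qualifications

For $a\in D(\bar s)$, the multipliers with the right signs and complementary slackness form the closed cone

$$N(a)=\{(\lambda,\mu)\in\mathbb R^p_+\times\mathbb R^q:\ \lambda g(a,\bar s)=0\}.$$

The Karush-Kuhn-Tucker multipliers, and the shadow prices of the parameter, are

$$K(a)=\{(\lambda,\mu)\in N(a):\ 0\in\partial_aL(a,\bar s,\lambda,\mu)\},$$

$$\Theta(a)=\{\theta\in\mathbb R^m:\ (0,\theta)\in\partial L(a,\bar s,\lambda,\mu)\text{ for some }(\lambda,\mu)\in N(a)\}.$$

The constraint qualification of [10], which originates with Hiriart-Urruty [7], is the following. Here $\bar g$ is the vector of inequality constraints active at $(a,\bar s)$.

**Definition 1** *The Generalized Mangasarian-Fromovitz Constraint Qualification (GMFCQ) holds at $a\in D(\bar s)$ if every matrix in $\partial_ah(a,\bar s)$ has rank $q$, and some $y\in\mathbb R^n$ satisfies $\gamma y<0$ and $\upsilon y=0$ for all $(\gamma,\upsilon)\in\partial_a(\bar g,h)(a,\bar s)$.*

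We need only its dual consequence.

**Definition 2** *A point $a\in D(\bar s)$ is qualified if $(0,0)$ is the only $(\lambda,\mu)\in N(a)$ for which $0\in\partial_a(\lambda g+\mu h)(a,\bar s)$.*

This is exactly the absence of abnormal multipliers that [10] needs in order to invoke Clarke's result.

**Lemma 3** *If the GMFCQ holds at $a$, then $a$ is qualified.*

**Proof.** Let $(\lambda,\mu)\in N(a)$ satisfy $0\in\partial_a(\lambda g+\mu h)(a,\bar s)$, and let $\bar\lambda$ be the part of $\lambda$ on the active constraints. By (F4) of the Appendix, $\bar\lambda\gamma+\mu\upsilon=0$ for some $(\gamma,\upsilon)\in\partial_a(\bar g,h)(a,\bar s)$. Multiplying by $y$ gives $\lambda=0$. By (F4) again, $\mu\upsilon'=0$ for some $\upsilon'\in\partial_ah(a,\bar s)$, and the rank condition gives $\mu=0$. ■

At a qualified point, approximate multipliers cannot escape to infinity.

**Lemma 4** *Let $a$ be qualified. Suppose that $z_k\to(a,\bar s)$, that $(\lambda_k,\mu_k)\in N(a)$, and that $(\alpha_k,\theta_k)\in\partial L(z_k,\lambda_k,\mu_k)$ with $\alpha_k\to0$. Then $\{\theta_k\}$ has a cluster point in $\Theta(a)$. In particular, $\Theta(a)$ is compact.*

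**Proof.** Put $\rho_k=1+|(\lambda_k,\mu_k)|$. By Lemma 12(i) of the Appendix, along a subsequence $(1,\lambda_k,\mu_k,\theta_k)/\rho_k$ converges to some $(\lambda_0,\lambda,\mu,\theta)$ with

$$(0,\theta)\in\partial(\lambda_0f-\lambda g-\mu h)(a,\bar s).$$

Moreover $(\lambda,\mu)\in N(a)$ and $\lambda_0+|(\lambda,\mu)|=1$. Since $a$ is qualified, $\lambda_0>0$, so $\theta_k\to\theta/\lambda_0\in\Theta(a)$ along the subsequence. For the last assertion, take $z_k=(a,\bar s)$ and $\alpha_k=0$. ■

### 2.2 Existence of optimal solutions

As in [10], we use Hypothesis 6.5.1 of Clarke [3] to keep some optimal solutions in a compact part of the choice set.

**Criterion 5** *(Clarke's Hypothesis) $V(\bar s)$ is finite, and there are a compact set $\Lambda\subset A$ and $\varepsilon_0>0$ such that $A^*(s)\cap\Lambda\ne\emptyset$ whenever $|s-\bar s|<\varepsilon_0$ and $V(s)\ge V(\bar s)-\varepsilon_0$.*

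## 3 The Generalized Envelope Theorem

### 3.1 An Inequality along Segments

The whole difficulty lies in the next result, which does not require Clarke's Hypothesis.

**Proposition 6** *Let $\bar a\in A^*(\bar s)$ be qualified. Then $\Theta(\bar a)$ is nonempty. If $a_k\in D(s_k)$, $(a_k,s_k)\to(\bar a,\bar s)$, $t_k\to0^+$ and $x_k\to x$, then*

$$\liminf_{k\to\infty}\frac{V(s_k+t_kx_k)-f(a_k,s_k)}{t_k}\ \ge\ \min_{\theta\in\Theta(\bar a)}\theta\cdot x. \tag{1}$$

**Proof.** Let $c$ be a real number larger than the left side of (1). It suffices to find $\theta\in\Theta(\bar a)$ with $\theta\cdot x\le c$. Nonemptiness is then the case $(a_k,s_k)=(\bar a,\bar s)$, $x_k=0$, $c=1$, and the minimum exists by Lemma 4.

Write $s_k'=s_k+t_kx_k$. Passing to a subsequence, we have

$$V(s_k')<f(a_k,s_k)+ct_k. \tag{2}$$

Fix a closed ball $B\subset A$ centered at $\bar a$, and take $k$ large enough that $a_k\in B$ and the segment $[s_k,s_k']$ lies in $S$. With $g^+$ the componentwise positive part of $g$, put $P=\frac12(|g^+|^2+|h|^2)$. We maximize

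$$\Phi_k(a,s,\tau)=f(a,s)-r_kP(a,s)-|a-a_k|^2-c\tau$$

over the compact convex set

$$C_k=\{(a,\,s_k+\tau x_k,\,\tau):\ a\in B,\ 0\le\tau\le t_k\},$$

with a weight $r_k$ chosen as follows.

*The maximum is not at the far end.* By (2), the compact set $\{a\in B: f(a,s_k')\ge f(a_k,s_k)+ct_k\}$ contains no point of $D(s_k')$. So $P(\cdot,s_k')$ is bounded away from zero on it, and we can choose $r_k\ge k$ so large that

$$\Phi_k(a,s_k',t_k)<f(a_k,s_k)=\Phi_k(a_k,s_k,0)\quad\text{for all }a\in B.$$

Let $(z_k,\tau_k)$, with $z_k=(b_k,\,s_k+\tau_kx_k)$, maximize $\Phi_k$ over $C_k$. Then $\tau_k<t_k$.

*The maximizers converge.* Comparison with the point $(a_k,s_k,0)$ gives

$$r_kP(z_k)+|b_k-a_k|^2\le f(z_k)-f(a_k,s_k)-c\tau_k.$$

The right side is bounded and $r_k\to\infty$. Hence any cluster point $b$ of $\{b_k\}$ lies in $D(\bar s)$, and satisfies

$$|b-\bar a|^2\le f(b,\bar s)-f(\bar a,\bar s)\le0$$

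because $\bar a$ is optimal. Thus $z_k\to(\bar a,\bar s)$, and $b_k$ is eventually interior to $B$.

*The first order condition.* Put $\lambda_k=r_kg^+(z_k)$ and $\mu_k=r_kh(z_k)$. A constraint that is slack at $(\bar a,\bar s)$ is eventually slack at $z_k$, so $(\lambda_k,\mu_k)\in N(\bar a)$ for large $k$. By Lemma 12(ii) and (F2), every element of $\partial\Phi_k(z_k,\tau_k)$ has the form

$$(\alpha_k-2(b_k-a_k),\ \theta_k,\ -c)\quad\text{with }(\alpha_k,\theta_k)\in\partial L(z_k,\lambda_k,\mu_k).$$

By Fermat's rule (F3), one such element has a nonpositive inner product with every direction pointing from $(z_k,\tau_k)$ into $C_k$. These include all directions $(u,0,0)$, since $b_k$ is interior, and $(0,x_k,1)$, since $\tau_k<t_k$. Therefore

$$\alpha_k=2(b_k-a_k)\to0\qquad\text{and}\qquad\theta_k\cdot x_k\le c.$$

Lemma 4 now gives $\theta\in\Theta(\bar a)$ with $\theta\cdot x\le c$. ■

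### 3.2 Stability Bounds

We write $D_+V$ and $D^+V$ for the lower and upper Dini derivatives of $V$, and $V^o$ for its upper Clarke derivative (see the Appendix).

**Theorem 7** *Suppose that Clarke's Hypothesis holds and that every $a\in A^*(\bar s)$ is qualified, as is the case under the GMFCQ. Then $V$ is finite and Lipschitz near $\bar s$, and for each $x\in\mathbb R^m$:*

*(i) for every $a\in A^*(\bar s)$,*

$$\min_{\theta\in\Theta(a)}\theta\cdot x\le D_+V(\bar s;x);$$

*(ii) for some $a\in A^*(\bar s)\cap\Lambda$,*

$$D^+V(\bar s;x)\le V^o(\bar s;x)\le\max_{\theta\in\Theta(a)}\theta\cdot x.$$

**Proof.** *Forward.* By Clarke's Hypothesis, $A^*(\bar s)$ is nonempty. For any $a\in A^*(\bar s)$, Proposition 6 with $(a_k,s_k)=(a,\bar s)$ gives

$$\liminf_{k\to\infty}\frac{V(\bar s+t_kx_k)-V(\bar s)}{t_k}\ge\min_{\theta\in\Theta(a)}\theta\cdot x>-\infty.$$

Taking $x_k=x$ proves (i). Any sequence of states $\neq\bar s$ converging to $\bar s$ has a subsequence of the form $\bar s+t_kx_k$ with convergent unit vectors $x_k$. So the same inequality shows that $V$ is lower semicontinuous at $\bar s$. Clarke's Hypothesis then implies that, for all $s$ near $\bar s$, $A^*(s)$ meets $\Lambda$ and $V(s)$ is finite.

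*Backward.* Consider any $s_k\to\bar s$, $t_k\to0^+$ and $x_k\to x$ such that, with $s_k'=s_k+t_kx_k$,

$$\frac{V(s_k')-V(s_k)}{t_k}\to\Delta\in[-\infty,+\infty].$$

Pick $a_k\in A^*(s_k')\cap\Lambda$ and pass to a subsequence with $a_k\to a\in\Lambda$. Then $a\in D(\bar s)$, and lower semicontinuity gives $f(a,\bar s)=\lim V(s_k')\ge V(\bar s)$. So $a\in A^*(\bar s)$.

Apply Proposition 6 from the points $(a_k,s_k')$ in the directions $-x_k$. It gives $-\Delta\ge\min_{\theta\in\Theta(a)}\theta\cdot(-x)$, that is,

$$\Delta\le\max_{\theta\in\Theta(a)}\theta\cdot x<+\infty. \tag{3}$$

If $V$ were not Lipschitz near $\bar s$, there would be such sequences with $|x_k|=1$ and $\Delta=+\infty$, contradicting (3). Finally, taking $x_k=x$ and sequences for which $\Delta=V^o(\bar s;x)$ proves (ii). ■

Forgetting that the two components of $(0,\theta)$ come from the same generalized gradient, we obtain Theorem 9 of [10].

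**Corollary 8** *Suppose that Clarke's Hypothesis holds and that the GMFCQ holds at every $a\in A^*(\bar s)$, with $\partial_a$ and $\partial_s$ understood as projections. Then for every $x\in\mathbb R^m$,*

$$D^+V(\bar s;x)\le\sup_{a\in A^*(\bar s)}\ \sup_{(\lambda,\mu)\in K(a)}\ \max_{\theta\in\partial_sL(a,\bar s,\lambda,\mu)}\theta\cdot x,$$

$$D_+V(\bar s;x)\ge\sup_{a\in A^*(\bar s)}\ \inf_{(\lambda,\mu)\in K(a)}\ \min_{\theta\in\partial_sL(a,\bar s,\lambda,\mu)}\theta\cdot x.$$

**Proof.** Each $\theta\in\Theta(a)$ lies in $\partial_sL(a,\bar s,\lambda,\mu)$ for some $(\lambda,\mu)\in K(a)$. Apply Lemma 3 and Theorem 7. ■

The outer suprema are written as maxima in [10], although Clarke's Hypothesis does not make $A^*(\bar s)$ compact. Nothing is lost, since Theorem 7(ii) exhibits an optimal solution at which the upper bound already holds.

The gradient estimate in Theorem 8 of [10] also follows, again in a sharper form.

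**Corollary 9** *Under the assumptions of Theorem 7,*

$$\partial V(\bar s)\subset co\bigcup_{a\in A^*(\bar s)\cap\Lambda}\Theta(a).$$

**Proof.** The set $A^*(\bar s)\cap\Lambda$ is compact, and $N(a')\subset N(a)$ for all feasible $a'$ near $a$. By Lemma 4 the union is therefore compact, and so is its convex hull. By Theorem 7(ii), the support function of this hull dominates $V^o(\bar s;\cdot)$, which is the support function of $\partial V(\bar s)$. ■

## 4 Examples: The Meaning of Partial Gradients

One could instead take $\partial_a$ to be the generalized gradient of $a\mapsto\varphi(a,\bar s)$, and $\partial_s$ that of $s\mapsto\varphi(a,s)$. Call this the *frozen* reading.

The two readings agree when $(f,g,h)$ is the sum of a $C^1$ map, a locally Lipschitz map of $a$ alone and a locally Lipschitz map of $s$ alone, since the joint generalized Jacobian is then a product. For such data, Corollary 8 holds under either reading.

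In general, the joint gradient need not lie in the product of the frozen ones ([3], Example 2.5.2). The frozen version of the theorem is then false. In both examples below, $A=S=\mathbb R$ and $\bar s=0$.

**Example 10** *(Both frozen bounds fail.)* Let $f(a,s)$ be the median of the three numbers $0,a,s$, with the single constraint $h(a,s)=a-s=0$. Then $A^*(s)=\{s\}$ and $V(s)=s$. Clarke's Hypothesis holds, and the GMFCQ holds under either reading.

Since $f(\cdot,0)\equiv0$ and $f(0,\cdot)\equiv0$, the only frozen multiplier is $\mu=0$, and the corresponding frozen $\partial_sL$ is $\{0\}$. Both frozen bounds are therefore $0$. But $V'(0;x)=x$, so the upper bound fails at $x=1$ and the lower bound fails at $x=-1$.

By contrast, $\partial f(0,0)=co\{(0,0),(1,0),(0,1)\}$ and $\Theta(0)=[0,1]$. The upper bound of Theorem 7 is exact at $x=1$, and the lower bound is exact at $x=-1$. The upper bound of Corollary 8 at $x=1$ is $2$, so Theorem 7 is strictly sharper.

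**Example 11** *(The frozen GMFCQ does not make $V$ Lipschitz.)* Let $E=\{0\}\cup\{1/j:j\ge1\}$ and $f(a,s)=a$, with the single constraint

$$g(a,s)=\min\{a,\ |a-s|+\operatorname{dist}(s,E)\}\le0.$$

Then $V(s)=s$ on $E$ and $V(s)=0$ elsewhere, and Clarke's Hypothesis holds with $\Lambda=[0,1]$. Since $g(a,0)=a$, the frozen GMFCQ holds at the unique optimal solution $a=0$. Yet $V$ is discontinuous at every point $1/j$, so it is not Lipschitz near $0$.

The projections are thus needed in the conclusion for the bounds to hold, and in the constraint qualification for the Lipschitz property asserted in [10].

## 5 Appendix: Mathematical Tools

For $\varphi$ Lipschitz near $z$, the Dini derivatives $D_+\varphi(z;d)$ and $D^+\varphi(z;d)$ are the lower and upper limits of $(\varphi(z+td)-\varphi(z))/t$ as $t\to0^+$. Clarke's derivative and gradient are

$$\varphi^o(z;d)=\limsup_{z'\to z,\ t\to0^+}\frac{\varphi(z'+td)-\varphi(z')}{t},\qquad\partial\varphi(z)=\{\zeta:\ \zeta\cdot d\le\varphi^o(z;d)\text{ for all }d\}.$$

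The generalized Jacobian $\partial F(z)$ of a Lipschitz map $F$ is the convex hull of the limits of its Jacobians at points of differentiability tending to $z$. We use four facts from Chapter 2 of Clarke [3], for functions that are Lipschitz near $z$.

**(F1)** The set $\partial\varphi(z)$ is nonempty, compact and convex, with support function $\varphi^o(z;\cdot)$. Its elements are bounded in norm by any Lipschitz constant of $\varphi$ near $z$. The correspondence $\partial\varphi$ has a closed graph. (Propositions 2.1.2 and 2.1.5.)

**(F2)** $\partial(c\varphi)=c\,\partial\varphi$ for every real $c$, $\partial(\varphi+\psi)\subset\partial\varphi+\partial\psi$, and $\partial\psi=\{\nabla\psi\}$ if $\psi$ is $C^1$. (Propositions 2.3.1, 2.3.3 and 2.2.4.)

**(F3)** If $z$ maximizes $\varphi$ over a convex set $C$, then some $\zeta\in\partial\varphi(z)$ satisfies $\zeta\cdot(z'-z)\le0$ for all $z'\in C$. (Corollary to Proposition 2.4.3, and Proposition 2.4.4.)

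**(F4)** $\partial(w\cdot F)(z)=\{w^{\top}J:\ J\in\partial F(z)\}$ for every vector $w$. (Theorem 2.6.6.) This is used only to translate the GMFCQ in Lemma 3.

The first two facts have the following consequences, which we apply to $F=(f,g,h)$.

**Lemma 12** *Let $F$, with values in $\mathbb R^d$, be Lipschitz near $z$.*

*(i) If $z_k\to z$, $w_k\to w$ and $\zeta_k\in\partial(w_k\cdot F)(z_k)$, then $\{\zeta_k\}$ is bounded and its cluster points lie in $\partial(w\cdot F)(z)$.*

*(ii) If $\pi:\mathbb R^d\to\mathbb R$ is $C^1$ and $w=\nabla\pi(F(z))$, then $\partial(\pi\circ F)(z)\subset\partial(w\cdot F)(z)$.*

**Proof.** (i). Let $\ell$ be a Lipschitz constant of $F$ near $z$. By (F1) and (F2), for large $k$ the vector $\zeta_k$ is within $\ell|w_k-w|$ of $\partial(w\cdot F)(z_k)$. The claim follows from (F1).

(ii). The Lipschitz constant of $\pi\circ F-w\cdot F$ on a ball around $z$ tends to $0$ with the radius. Its generalized gradient at $z$ is therefore $\{0\}$ by (F1), and (F2) applies. ■
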